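# Short Proofs of Performance Guarantees for the Metric Clustered Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of the *clustered traveling salesman problem* (CTSP) consists of a complete undirected graph $G=(V,E)$, nonnegative edge lengths $l$ that obey the triangle inequality, and a partition of $V$ into *clusters* $V_1,\dots,V_k$. A *clustered tour* is a Hamiltonian cycle that finishes each cluster before moving to another, and we look for a shortest one. Four NP-hard variants arise, according to how much the input says about where the tour enters and leaves each cluster.

An $\alpha$-approximation algorithm finds, in polynomial time, a feasible tour at most $\alpha$ times as long as the best one. Arkin, Hassin and Klein [1] obtained $\alpha=3.5$ for given starting vertices. Guttmann-Beck, Hassin, Khuller and Raghavachari [9] treated all four variants, with the ratios shown below. Later, Kawasaki and Takazawa [11] lowered ratios of [9] by using Zenklusen's path algorithm [14]. For unspecified ends, Bao and Liu [2] reported 2.167. Bao, Liu, Yu and Li [3] reported 1.9 for that variant and 2.5 for given starting vertices. We know [2, 3, 11] only from abstracts and summaries.

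In this paper we give short, self-contained proofs of the four guarantees of [9], for any number of clusters. In two variants the simpler argument also gives a better ratio than that of [9]. We claim no new record.

| Given in each cluster | Ratio in [9] | Ratio proved here |
|---|---|---|
| start vertex and end vertex | $21/11$ | $21/11$ (Theorem 3.1) |
| two end vertices, in either order | $9/5$ | $9/5$ (Theorem 4.1) |
| start vertex | $37/14$ | $5/2$ (Theorem 5.2) |
| nothing | $11/4$ | $5/2$ (Theorem 6.1) |

Each algorithm of [9] returns the best of several tours. The analysis there imports guarantees for two stacker crane algorithms [8], a rural postman algorithm [7], and a path algorithm with free ends [10]. We import no approximation guarantee. Two ideas make the proofs short.

- One cancellation argument (Lemma 2.3) yields both stacker crane bounds, with no shrinking or re-expanding of arcs. The trade-off behind $21/11$ is still that of [9], but it now takes one average of two inequalities.
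- When end vertices are not prescribed, a minimum arborescence chooses them. This replaces the two competing heuristics and the case analysis that [9] uses in each of the last two variants. We have not seen this way of choosing ends elsewhere.

Except in the first variant, our algorithms build just one tour.

**Outline of the paper:** Section 2 fixes notation and proves the facts we need about paths, stacker crane tours and rural postman tours. Sections 3 to 6 treat the four variants in the order of the table.

## 2 Preliminaries

For edge multisets $X$ and $Y$, we write $X+Y$ for their union with multiplicities, $l(X)$ for the total length of $X$, and $\mathrm{odd}(X)$ for the set of vertices of odd degree in $X$. Loops have length zero. A *join for $X$* is an edge set $J$ with $\mathrm{odd}(J)=\mathrm{odd}(X)$, so that all degrees in $X+J$ are even.

We use the classical polynomial-time algorithms for four problems:

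- a minimum spanning tree, possibly required to contain a given forest;
- a minimum-weight join, for nonnegative weights [6];
- a minimum-weight perfect matching in a bipartite graph [12];
- a minimum-weight spanning arborescence with a given root, for weights of any sign [5].

For the analysis, fix an optimal tour, of length $OPT$, and number the clusters in its order, with indices modulo $k$. It enters $V_i$ at $u_i$ and leaves at $v_i$. Let $L$ be the total length of its $k$ paths through the clusters, and let $A=\sum_i l(v_i,u_{i+1})$. Thus $OPT=A+L$.

Our first lemma is the argument of Christofides [4].

**Lemma 2.1** *In a complete graph with nonnegative weights, a minimum-weight join for $X$ weighs*

*(a) at most as much as any multiset $Y$ with $\mathrm{odd}(Y)=\mathrm{odd}(X)$;*

*(b) at most half as much as any closed walk through all the vertices.*

**Proof:** For (a), delete loops and pairs of equal edges from $Y$. For (b), we may assume $\mathrm{odd}(X)\ne\emptyset$. Cut the walk at one occurrence of each vertex of $\mathrm{odd}(X)$. There is an even number of pieces, so we can color them alternately with two colors. Apply (a) to the lighter color class. ■

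### 2.1 The traveling salesman path problem

Inside a cluster we run Hoogeveen's algorithm [10]. The two estimates of the join below come from [9], where they serve two different paths. It is known that they apply to a single join; see [13].

**Lemma 2.2** *Given $s,t\in V_i$, possibly equal, one can find in polynomial time an $s$–$t$ walk $W$ with vertex set $V_i$ such that, for every Hamiltonian path $H$ on $V_i$,*

$$l(W)+l(s,t)\le 2\,l(H).$$

*If the ends of $H$ are $s$ and $t$, then also $l(W)\le\frac53\,l(H)$.*

**Proof:** Let $T$ be a minimum spanning tree of $V_i$, so $l(T)\le l(H)$. Let $J$ be a shortest join for $T+st$ within $V_i$, and let $W$ be an Euler walk of $T+J$ from $s$ to $t$.

Deleting the $s$–$t$ path from $T$ leaves a join for $T+st$. Hence $l(J)\le l(H)-l(s,t)$, which gives the first claim. If $H$ has ends $s$ and $t$, then Lemma 2.1(b), applied to $H+st$, gives $2l(J)\le l(H)+l(s,t)$. Adding the two estimates gives $3l(J)\le 2l(H)$, and the second claim follows. ■

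Each of our algorithms is given, or chooses, vertices $s_i,t_i\in V_i$. When both are given, they are distinct unless $|V_i|=1$. Let $W_i$ be the walk of Lemma 2.2 from $s_i$ to $t_i$, and put $P=\sum_i l(W_i)$ and $D=\sum_i l(s_i,t_i)$. Taking for $H$ the paths of the optimal tour, we get

$$P+D\le 2L\qquad\text{for every choice of the } s_i,t_i, \tag{1}$$

$$P\le \tfrac53L\qquad\text{if }\{s_i,t_i\}=\{u_i,v_i\}\text{ for all } i. \tag{2}$$

It remains to link the walks. This takes place in the complete graph $K$ on the $2k$ vertices $s_1,t_1,\dots,s_k,t_k$, with lengths inherited from $G$. If $s_i=t_i$ in $G$, they remain two vertices of $K$, at distance zero. Let $R=\{s_1t_1,\dots,s_kt_k\}$, so $l(R)=D$. A *connector* is an edge set $F$ of $K$ such that $R+F$ is connected. An *assignment* is a perfect matching of $K$ that pairs each $t_i$ with some $s_j$. In particular, $R$ is an assignment.

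**Shortcutting.** Suppose a closed walk in $K$ traverses a marked copy of each edge of $R$ once, and its other edges have total length $c$. Replace each marked edge $s_it_i$ by $W_i$, in the direction of travel. Within $W_i$ keep one occurrence of each vertex, including the initial $s_i$ and, if $t_i\ne s_i$, the final $t_i$. Skip all other visits. By the triangle inequality, this gives a clustered tour of length at most $P+c$. If $s_i\neq t_i$, these are the end vertices of $V_i$. If the marked edge was traversed from $s_i$ to $t_i$, the tour enters $V_i$ at $s_i$.

### 2.2 The stacker crane problem

Here every marked edge must be traversed from $s_i$ to $t_i$. Frederickson, Hecht and Kim [8] give separate algorithms for short and for long arcs. The next lemma yields the bounds of both. The idea of taking the better of two opposite orientations is theirs.

**Lemma 2.3** *Given a connector $F$, an assignment $C$, and a join $M$ for $F$, one can find in polynomial time a clustered tour of length at most*

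$$P+l(F)+l(C)+l(M\setminus C)$$

*that enters each $V_i$ at $s_i$ and, if $t_i\neq s_i$, leaves it at $t_i$.*

**Proof:** Direct a marked copy of $R$ from the $s$-vertices to the $t$-vertices, and direct $C$ from the $t$-vertices to the $s$-vertices. All degrees in $F+M$ are even, so we can split it into cycles and direct each of them. In $R+C+F+M$, every vertex now has equal indegree and outdegree.

Call an edge of $M\cap C$ *opposed* if its copies in $M$ and in $C$ point in opposite directions. After reversing all of $F+M$ if necessary, the opposed edges have total length at least $\frac12 l(M\cap C)$. Delete these two copies of every opposed edge, which saves at least $l(M\cap C)$.

The digraph is still balanced. It still contains $R+F$, so it is connected. Take a directed Euler circuit and shortcut it. ■

### 2.3 The rural postman problem

When the marked edges may be traversed in either direction, Frederickson's construction [7] is all we need.

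**Lemma 2.4** *Given a connector $F$ and a join $M$ for $R+F$, one can find in polynomial time a clustered tour of length at most $P+l(F)+l(M)$, in which $V_i$ has end vertices $s_i$ and $t_i$ whenever these differ.*

**Proof:** The multigraph $R+F+M$ is connected and has even degrees. Shortcut an Euler circuit. ■

## 3 Given start and end vertices

In this section the tour must enter $V_i$ at $s_i$ and leave it at $t_i$. We apply Lemma 2.3 twice with the same connector, as shown in Figure 1.

> **Algorithm TwoAssignments**
>
> **Step 1.** Compute the walks $W_i$ and a shortest connector $F$.
>
> **Step 2.** Give the edges of $R$ weight zero and all other edges of $K$ their length. Find a minimum-weight join $M$ for $F$. Let $T_1$ be the tour of Lemma 2.3 with this $M$ and $C=R$.
>
> **Step 3.** Find a shortest assignment $C$. Let $T_2$ be the tour of Lemma 2.3 with this $C$ and $M=F$.
>
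> **return** the shorter of $T_1$ and $T_2$.

*Figure 1: Algorithm TwoAssignments*

**Theorem 3.1** *For given start and end vertices, Algorithm TwoAssignments returns a feasible tour of length at most $\frac{21}{11}OPT$.*

**Proof:** The edges $t_is_{i+1}$ have total length $A$, and they form both a connector and an assignment. Hence $l(F)\le A$, and $l(C)\le A$ in Step 3. With the weights of Step 2, the cycle $s_1t_1s_2t_2\cdots s_kt_ks_1$ weighs at most $A$. So $l(M\setminus R)\le\frac12A$ in that step, by Lemma 2.1(b). Now Lemma 2.3, (1) and (2) give

$$l(T_1)\le P+D+\tfrac32A\le 2L+\tfrac32A,\qquad l(T_2)\le P+3A\le\tfrac53L+3A.$$

Therefore $8\,l(T_1)+3\,l(T_2)\le 21(L+A)$. ■

## 4 Given end vertices

Now $s_i$ and $t_i$ must be the end vertices of $V_i$, but either may come first. One connector and one join suffice (Figure 2). The undirected cycle cover of [9] can be dropped because a shortest join is never worse, as Zhao and Xiao [15, Section 6] observed for rural postman tours.

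> **Algorithm OneJoin**
>
> **Step 1.** Compute the walks $W_i$ and a shortest connector $F$.
>
> **Step 2.** Find a shortest join $M$ for $R+F$.
>
> **return** the tour $T$ of Lemma 2.4.

*Figure 2: Algorithm OneJoin*

**Theorem 4.1** *For given end vertices, Algorithm OneJoin returns a feasible tour of length at most $\frac95OPT$.*

**Proof:** The edges $v_iu_{i+1}$ form a perfect matching $B$ of $K$, of length $A$, and $R+B$ is a cycle through all of $K$. Hence $l(F)\le A$, and $2l(M)\le A+D$ by Lemma 2.1(b). Since $\mathrm{odd}(B+F)=\mathrm{odd}(R+F)$, Lemma 2.1(a) also gives $l(M)\le 2A$. Twice the first bound on $M$ plus the second gives $5l(M)\le 4A+2D$. By (1) and (2),

$$5\,l(T)\le 5P+9A+2D=2(P+D)+3P+9A\le 9(L+A).\qquad ■$$

## 5 Given starting vertices

In this section only $s_i$ is prescribed. We let each cluster $V_i$ point to a cluster $V_{p(i)}$, and we choose $t_i$ to suit the step from $V_i$ to $s_{p(i)}$. The map $p$ need not be a permutation, which is why it is easy to find.

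**Lemma 5.1** *Given real numbers $w(i,j)$, $1\le i,j\le k$, one can find in polynomial time a map $p$ of $\{1,\dots,k\}$ to itself such that the edges $\{i,p(i)\}$ form a connected graph, and*

$$\sum_i w(i,p(i))\le\sum_i w(i,\sigma(i))$$

*for every permutation $\sigma$ that consists of a single cycle.*

**Proof:** Let the arcs $(i,p(i))$, $i\ne1$, form a minimum-weight spanning arborescence directed toward vertex 1. Choose $p(1)$ to minimize $w(1,p(1))$. The arcs $(i,\sigma(i))$, $i\ne 1$, also form such a spanning arborescence, and $w(1,p(1))\le w(1,\sigma(1))$. ■

For this map $p$ and any choice of the $t_i$, the edges $t_is_{p(i)}$ form a connector. Figure 3 gives the algorithm.

> **Algorithm ChooseExits**
>
> **Step 1.** Put $w(i,j)=\min_{x\in V_i}l(x,s_j)$ and find $p$ by Lemma 5.1. Let $t_i$ attain the minimum in $w(i,p(i))$.
>
> **Step 2.** Compute the walks $W_i$. Put $F=\{t_is_{p(i)}:1\le i\le k\}$ and find a shortest join $M$ for $F$.
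>
> **return** the tour $T$ of Lemma 2.3 with $C=R$.

*Figure 3: Algorithm ChooseExits*

**Theorem 5.2** *For given starting vertices, Algorithm ChooseExits returns a feasible tour of length at most $\frac52OPT$.*

**Proof:** Here $u_i=s_i$, so Lemma 5.1 gives

$$l(F)=\sum_i w(i,p(i))\le\sum_i w(i,i+1)\le\sum_i l(v_i,s_{i+1})=A.$$

Skipping vertices of the optimal tour gives a closed walk through all of $K$ of length at most $OPT$. Hence $l(M)\le\frac12OPT$ by Lemma 2.1(b). By Lemma 2.3 and (1),

$$l(T)\le P+D+A+\tfrac12OPT\le 2L+A+\tfrac12OPT\le\tfrac52OPT.\qquad ■$$

## 6 Unspecified end vertices

When nothing is prescribed, we choose the vertices $s_i$ arbitrarily and change the weights of the previous section. By (1), ending $W_i$ at $x$ lowers our bound on its length by $l(s_i,x)$, so we subtract this amount from the weight. The errors caused by the arbitrary choice of the $s_i$ then cancel between the two directions of the optimal tour. Figure 4 gives the algorithm.

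> **Algorithm FreeEnds**
>
> **Step 1.** Pick any $s_i\in V_i$. Put $w(i,j)=\min_{x\in V_i}\big(l(x,s_j)-l(s_i,x)\big)$ and find $p$ by Lemma 5.1. Let $t_i$ attain the minimum in $w(i,p(i))$.
>
> **Step 2.** Compute the walks $W_i$. Put $F=\{t_is_{p(i)}:1\le i\le k\}$ and find a shortest join $M$ for $R+F$.
>
> **return** the tour $T$ of Lemma 2.4.

*Figure 4: Algorithm FreeEnds*

**Theorem 6.1** *For unspecified end vertices, Algorithm FreeEnds returns a clustered tour of length at most $\frac52OPT$.*

**Proof:** For $x\in V_i$ and $y\in V_j$, the definition of $w$ and the triangle inequality give

$$w(i,j)+w(j,i)\le\big(l(x,s_j)-l(y,s_j)\big)+\big(l(y,s_i)-l(x,s_i)\big)\le 2\,l(x,y).$$

Take $j=i+1$, $x=v_i$ and $y=u_{i+1}$, and sum over $i$. It follows that one of $\sum_i w(i,i+1)$ and $\sum_i w(i+1,i)$ is at most $A$. By Lemma 5.1,

$$l(F)-D=\sum_i w(i,p(i))\le A.$$

As in the previous proof, $l(M)\le\frac12OPT$. By Lemma 2.4 and (1),

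$$l(T)\le P+D+A+\tfrac12OPT\le 2L+A+\tfrac12OPT\le\tfrac52OPT.\qquad ■$$

## References

[1] E. Arkin, R. Hassin and L. Klein, "Restricted delivery problems on a network," *Networks* **29** (1997), pages 205–216.

[2] X. Bao and Z. Liu, "An improved approximation algorithm for the clustered traveling salesman problem," *Information Processing Letters* **112** (2012), pages 908–910.

[3] X. Bao, Z. Liu, W. Yu and G. Li, "A note on approximation algorithms of the clustered traveling salesman problem," *Information Processing Letters* **127** (2017), pages 54–57.

[4] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem," Report 388, Graduate School of Industrial Administration, Carnegie-Mellon University (1976).

[5] J. Edmonds, "Optimum branchings," *Journal of Research of the National Bureau of Standards* **71B** (1967), pages 233–240.

[6] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Mathematical Programming* **5** (1973), pages 88–124.

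[7] G. N. Frederickson, "Approximation algorithms for some postman problems," *Journal of the ACM* **26** (1979), pages 538–554.

[8] G. N. Frederickson, M. S. Hecht and C. E. Kim, "Approximation algorithms for some routing problems," *SIAM Journal on Computing* **7** (1978), pages 178–193.

[9] N. Guttmann-Beck, R. Hassin, S. Khuller and B. Raghavachari, "Approximation algorithms with bounded performance guarantees for the clustered traveling salesman problem," *Algorithmica* **28** (2000), pages 422–437.

[10] J. A. Hoogeveen, "Analysis of Christofides' heuristic: Some paths are more difficult than cycles," *Operations Research Letters* **10** (1991), pages 291–295.

[11] M. Kawasaki and K. Takazawa, "Improving approximation ratios for the clustered traveling salesman problem," *Journal of the Operations Research Society of Japan* **63** (2020).

[12] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly* **2** (1955), pages 83–97.

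[13] A. Sebő, "Eight-fifth approximation for the path TSP," *Proceedings of IPCO*, LNCS **7801** (2013), pages 362–374.

[14] R. Zenklusen, "A 1.5-approximation for path TSP," *Proceedings of SODA* (2019), pages 1539–1549.

[15] J. Zhao and M. Xiao, "An improved approximation algorithm for the capacitated arc routing problem," arXiv:2508.05471 (2025).
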